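# Stabilization of Stackelberg Game-Based Control Systems: A Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xu and Zhang state that the leader of a linear game-based control system can stabilize it exactly when two algebraic Riccati equations (AREs) have a unique positive definite solution. The equations contain an auxiliary matrix $T$. We keep their controllability, observability and invertibility hypotheses, and let the follower choose among inputs that drive the state to zero. We prove sufficiency together with the controller and cost formulas, the leader being optimal against the follower's reaction law. We prove necessity and uniqueness with $T$ held fixed, under a condition on the follower's state weight that is shown to be indispensable. The proof consists of one elementary Riccati lemma and one completion of squares. When $T$ is an unknown of the coupled equations, the stated necessity is false: in exact examples with positive definite weights, the equations have no solution, or at least three.

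## 1 Introduction

Stabilizability is a basic question about any control system, and for a linear system with one controller it can be decided by a Riccati equation. The classical tools are completion of squares [1], eigenvector tests [2], and iteration downward from the cost of a stabilizing gain [3].

The question changes when part of the system pursues its own objective. In [4], controllability was studied for game-based control systems (GBCSs), where a regulator acts on a plant containing rational agents. In [5], time-consistent policies were computed by optimizing against a fixed reaction law of the other agents and requiring that law to reproduce itself. In [6], it was shown that such linear-quadratic equilibria need not be unique. For open-loop Nash games, [7] gives examples in which the coupled Riccati recursion does not converge or has no stabilizing fixed point.

The closest work is that of Sun, Xu and Zhang [8], whose Theorem 2 is a Riccati criterion for the stabilization of a two-player Stackelberg GBCS. Their argument solves a finite-horizon game by the maximum principle, forward and backward difference equations and the matrix maximum principle, and then lets the horizon grow. Our comments refer to the arXiv version [8]. We make no claim about the later journal article [9].

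Motivated by [8], we work directly with the stationary equations and use none of this machinery. Once $T$ is fixed, both AREs belong to one-player regulator problems, so a single lemma treats them both. That lemma uses the classical ideas of [1]–[3] and is proved in full. Fixing the reaction law is the viewpoint of [5], [6]. Our completion of squares for the follower shortens one in [8], and it serves here for necessity as well as sufficiency.

**Theorem 2 of [8] cannot be proved as printed, because its necessity part is false.** We prove its sufficiency part, with optimality understood as in Sections 2 and 3. We prove its necessity part with two corrections: $T$ is held fixed, and $Q_1$ satisfies an eigenvector condition. Neither correction can be omitted.

Section 2 states the problem, and Section 3 proves the two lemmas. The criterion is established in Section 4. Section 5 contains the counterexamples, on which the proof does not depend, and Section 6 concludes.

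*Notation:* $A^\top$ is the transpose of $A$. For symmetric $X$, the relation $X>0$ ($X\ge0$) means positive definite (semi-definite), and $|x|_X^2=x^\top Xx$. Quadratic forms are extended to complex vectors as Hermitian forms. A matrix is stable if its spectral radius $\rho$ is less than one.

## 2 Problem Formulation

The system and the cost functions are

$$x_{k+1}=Ax_k+B_1u^1_k+B_2u^2_k,\tag{2.1}$$

$$J_i=\sum_{k=0}^\infty\big(|x_k|^2_{Q_i}+|u^1_k|^2_{R_{i1}}+|u^2_k|^2_{R_{i2}}\big),\qquad i=1,2,\tag{2.2}$$

where $x_k\in\mathbb R^n$, $Q_1,Q_2,R_{12}\ge0$ and $R_{11},R_{21},R_{22}>0$. Player 1 is the follower. Player 2 is the leader, whose admissible set $\mathcal U_2$ consists of the constant feedbacks $u^2_k=Lx_k$.

As in [8], the information pattern is open-loop: the follower regards the leader's input *sequence* as given. The follower's admissible set $\mathcal U_1$ is left unspecified in [8]. We take the sequences $u^1$ for which $x_k\to0$, as is usual for infinite-horizon open-loop games (see [7]).

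**Definition 1:** A gain $L$ *stabilizes the GBCS*, with *response* $F$, if $A_c=A+B_1F+B_2L$ is stable and, for every $x_0$, the sequence $u^1_k=FA_c^kx_0$ minimizes $J_1$ over $\mathcal U_1$ against $u^2_k=LA_c^kx_0$.

**Problem 1:** Relate the stabilization of the GBCS to the AREs of [8], and determine the controllers and costs.

## 3 Optimization Results

The AREs (4.1)–(4.2) of [8] are

$$P^1=Q_1+A^\top P^1M^1A,\tag{3.1}$$

$$P^2=Q_2+A^\top HA-M^{2\top}(\Gamma^2)^{-1}M^2,\tag{3.2}$$

where, with $W$ and $H$ introduced as abbreviations,

$$\begin{aligned}
\Gamma^1&=R_{11}+B_1^\top P^1B_1, & S&=(\Gamma^1)^{-1}B_1^\top P^1, & M^1&=I-B_1S,\\
\Upsilon&=I+B_1(\Gamma^1)^{-1}B_1^\top T, & W&=\Upsilon^{-1}M^1, & Y&=S+(\Gamma^1)^{-1}B_1^\top TW,\\
H&=Y^\top R_{21}Y+W^\top P^2W, & \Gamma^2&=R_{22}+B_2^\top HB_2, & M^2&=B_2^\top HA,\\
K^2&=-(\Gamma^2)^{-1}M^2, & K^1&=-Y(A+B_2K^2), & \bar A&=W(A+B_2K^2).
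\end{aligned}\tag{3.3}$$

Equation (4.12) of [8] couples $T$ to the leader's gain:

$$T=(M^1A)^\top(T\bar A+P^1B_2K^2).\tag{3.4}$$

The follower's cost involves the symmetric matrix $\Xi$ of [8, (4.17)], which is given by

$$\begin{aligned}
x_0^\top\Xi x_0&=\sum_{k=0}^\infty d(K^2\bar A^kx_0,\;T\bar A^{k+1}x_0),\\
d(v,\zeta)&=v^\top(R_{12}+B_2^\top P^1M^1B_2)v+2\zeta^\top M^1B_2v-|B_1^\top\zeta|^2_{(\Gamma^1)^{-1}}.
\end{aligned}\tag{3.5}$$

Each $T$ with $\Upsilon$ invertible defines the *reaction law*

$$u^1_k=-Y(Ax_k+B_2u^2_k).\tag{3.6}$$

This is the law against which the leader's cost is evaluated in [8, (4.42)–(4.44)]. Since

$$I-B_1Y=M^1-(\Upsilon-I)W=W,\tag{3.7}$$

it turns (2.1) into $x_{k+1}=W(Ax_k+B_2u^2_k)$. In particular, $\bar A=A+B_1K^1+B_2K^2$.

### 3.1 The optimization of a single player

Consider a system $x_{k+1}=\mathcal Ax_k+\mathcal Bv_k$ whose stage cost is a quadratic form $c(x,v)\ge0$ that can vanish only when $v=0$. For $X\ge0$, completing the square in $v$ defines $\mathcal R(X)\ge0$, $K_X$ and $\Gamma_X>0$ by

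$$c(x,v)+|\mathcal Ax+\mathcal Bv|_X^2=|x|^2_{\mathcal R(X)}+|v-K_Xx|^2_{\Gamma_X}.\tag{3.8}$$

These matrices are continuous in $X$. The map $\mathcal R$ is monotone, because $|x|^2_{\mathcal R(X)}$ is the minimum of the left side over $v$. Put $\mathcal A_X=\mathcal A+\mathcal BK_X$.

**Lemma 1:** Suppose that

$$\mathcal A\xi=\lambda\xi,\quad|\lambda|\le1,\quad c(\xi,0)=0\quad\Longrightarrow\quad\xi=0.\tag{3.9}$$

Then $(\mathcal A,\mathcal B)$ is stabilizable if and only if $P=\mathcal R(P)$ has a solution $P>0$. Such a solution is unique, $\mathcal A_P$ is stable, and whenever $x_k\to0$,

$$\sum_{k=0}^\infty c(x_k,v_k)=|x_0|^2_P+\sum_{k=0}^\infty|v_k-K_Px_k|^2_{\Gamma_P}.\tag{3.10}$$

**Proof:** *Necessity:* Let $\mathcal A+\mathcal BL$ be stable. Define $X_0>0$ by $|x_0|^2_{X_0}=\sum_k\big(c(x_k,Lx_k)+x_k^\top x_k\big)$ along this closed loop. Taking $v=Lx$ in (3.8) gives $\mathcal R(X_0)\le X_0$. Hence the iterates $X_{j+1}=\mathcal R(X_j)$ decrease to a fixed point $P\ge0$.

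It remains to prove $P>0$. Taking $v=K_Xx$ in (3.8) shows that

$$\mathcal R(X)x=0\quad\Longrightarrow\quad K_Xx=0,\quad c(x,0)=0,\quad X\mathcal Ax=0.\tag{3.11}$$

By induction, (3.11) and the case $\lambda=0$ of (3.9) give $X_j>0$ for all $j$. Since $\mathcal A_{X_j}^\top X_j\mathcal A_{X_j}\le X_{j+1}\le X_j$, we get $\rho(\mathcal A_{X_j})\le1$, and in the limit $\rho(\mathcal A_P)\le1$. By (3.11), $\ker P$ is $\mathcal A$-invariant, and on it $\mathcal A=\mathcal A_P$ and $c(\cdot,0)=0$. If $\ker P\ne0$, an eigenvector in its complexification contradicts (3.9).

*Sufficiency:* Let $P=\mathcal R(P)>0$ and $\mathcal A_P\xi=\lambda\xi$ with $\xi\neq0$. By (3.8),

$$(1-|\lambda|^2)\,|\xi|^2_P=c(\xi,K_P\xi)\ge0.$$

If $|\lambda|\ge1$, then $|\lambda|=1$, $K_P\xi=0$ and $c(\xi,0)=0$, contradicting (3.9). So $\mathcal A_P$ is stable.

Summing (3.8) with $X=P$ along a trajectory gives (3.10). Thus $|x_0|_P^2$ is the least cost among inputs with $x_k\to0$, which determines $P$. ∎

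### 3.2 The optimization of the follower

Let $P^1>0$ solve (3.1) with $M^1A$ stable, and let $F,L$ be gains with $A_c=A+B_1F+B_2L$ stable. Because both matrices are stable, the linear equation

$$T=(M^1A)^\top(TA_c+P^1B_2L)\tag{3.12}$$

has exactly one solution, obtained by iterating it. We call this solution the *matrix of the pair* $(F,L)$.

**Lemma 2:** Let $T$ be the matrix of $(F,L)$, and suppose that $\Upsilon$ is invertible. Then $L$ stabilizes the GBCS with response $F$ if and only if $F=-Y(A+B_2L)$. In this case the follower's minimizer is unique, and

$$J_1^*=x_0^\top(P^1+T+T^\top)x_0+\sum_{k=0}^\infty d(LA_c^kx_0,\;TA_c^{k+1}x_0).\tag{3.13}$$

**Proof:** Fix $x_0$ and the sequences $u^2_k=LA_c^kx_0$ and $\zeta_{k-1}=TA_c^kx_0$. By (3.12),

$$\zeta_{k-1}=(M^1A)^\top(\zeta_k+P^1B_2u^2_k).\tag{3.14}$$

For any $u^1\in\mathcal U_1$, with trajectory $x_k$, put

$$z_k=Ax_k+B_2u^2_k,\qquad V_k=|x_k|^2_{P^1}+2\zeta_{k-1}^\top x_k,\qquad e_k=u^1_k+Sz_k+(\Gamma^1)^{-1}B_1^\top\zeta_k.$$

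Since $x_{k+1}=z_k+B_1u^1_k$, completing the square in $u^1_k$ gives

$$|u^1_k|^2_{R_{11}}+V_{k+1}=|e_k|^2_{\Gamma^1}+z_k^\top P^1M^1z_k+2\zeta_k^\top M^1z_k-|B_1^\top\zeta_k|^2_{(\Gamma^1)^{-1}}.$$

Add $|x_k|^2_{Q_1}+|u^2_k|^2_{R_{12}}$ to both sides and expand $z_k$, noting that $P^1M^1$ is symmetric. By (3.1) and (3.14), the right side becomes $|e_k|^2_{\Gamma^1}+V_k+d(u^2_k,\zeta_k)$. As $V_k\to0$, summation yields

$$J_1=V_0+\sum_{k=0}^\infty d(u^2_k,\zeta_k)+\sum_{k=0}^\infty|e_k|^2_{\Gamma^1}.$$

Only the last sum depends on $u^1$. The control defined by $e\equiv0$ is admissible, since it gives $x_{k+1}=M^1Ax_k+o(1)$. It is therefore the unique minimizer, and its cost is (3.13).

The sequence $FA_c^kx_0$ has $e\equiv0$ for every $x_0$ exactly when

$$F=-S(A+B_2L)-(\Gamma^1)^{-1}B_1^\top TA_c.\tag{3.15}$$

Substituting (3.15) into the definition of $A_c$ gives $\Upsilon A_c=M^1(A+B_2L)$, that is, $A_c=W(A+B_2L)$. By (3.7), the equation $F=-Y(A+B_2L)$ implies the same relation. Under that relation the two equations for $F$ coincide, so they are equivalent. ∎

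## 4 Stabilization Results

The following two assumptions are those of [8].

**Assumption 1:** $(A,B_1)$ is controllable.

**Assumption 2:** $(A,Q_2^{1/2})$ is observable.

Under these assumptions, and with $\Upsilon$ invertible, Theorem 2 of [8] asserts that the leader can stabilize the GBCS if and only if (3.1)–(3.2) have a unique positive definite solution. It gives the controllers and costs as

$$u^1_k=K^1x_k,\qquad u^2_k=K^2x_k,\qquad J_1^*=x_0^\top(P^1+T+T^\top+\Xi)x_0,\qquad J_2^*=x_0^\top P^2x_0.\tag{4.1}$$

The conclusion $P^1>0$ requires one more condition. It holds, for instance, when $(A,Q_1^{1/2})$ is observable.

**Assumption 3:** There is no $\xi\ne0$ with $A\xi=\lambda\xi$, $|\lambda|\le1$ and $Q_1\xi=0$.

**Theorem 1:** Let Assumptions 1 and 2 hold.

**(a)** The ARE (3.1) has a solution $P^1>0$ if and only if Assumption 3 holds. Such a solution is unique, and $M^1A$ is stable.

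**(b)** Let $P^1>0$ solve (3.1), and fix any $T$ with $\Upsilon$ invertible. Some $u^2\in\mathcal U_2$ stabilizes (2.1) under the reaction law (3.6) if and only if (3.2), with this $T$, has a solution $P^2>0$. Such a solution is unique. In this case $\bar A$ is stable, and $u^2_k=K^2x_k$ is the only input sequence minimizing $J_2$ under (3.6). The minimum is $x_0^\top P^2x_0$.

**(c)** *(Necessity.)* Let Assumption 3 hold, and let $L$ stabilize the GBCS with response $F$. Let $T$ be the matrix of $(F,L)$, and suppose that $\Upsilon$ is invertible. Then $F=-Y(A+B_2L)$, and (3.1)–(3.2), with this $T$, have a unique positive definite solution $P^1,P^2$.

**(d)** *(Sufficiency.)* Let $P^1>0$, $P^2>0$ and $T$ satisfy (3.1)–(3.4), with $\Upsilon$ invertible. Then $K^2$ stabilizes the GBCS with response $K^1$, and (4.1) holds. Here $J_1^*$ is the follower's minimum over $\mathcal U_1$, and $J_2^*$ is the leader's minimum under (3.6).

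**Proof:** (a) Apply Lemma 1 with $(\mathcal A,\mathcal B)=(A,B_1)$ and $c=|x|^2_{Q_1}+|v|^2_{R_{11}}$. The fixed point equation is (3.1), the closed-loop matrix is $M^1A$, and (3.9) is Assumption 3. A controllable pair is stabilizable, so Assumption 3 gives existence, uniqueness and stability.

Conversely, let $P^1>0$ solve (3.1), and let $\xi,\lambda$ violate Assumption 3. Then (3.1) gives

$$(1-|\lambda|^2)\,|\xi|^2_{P^1}=-|\lambda|^2\,|S\xi|^2_{\Gamma^1},$$

so $|\lambda|=1$ and $S\xi=0$. Hence $\eta=P^1\xi\ne0$ satisfies $B_1^\top\eta=0$ and, by (3.1), $\eta=\lambda A^\top\eta$. This contradicts Assumption 1.

(b) Apply Lemma 1 with $(\mathcal A,\mathcal B)=(WA,WB_2)$ and

$$c(x,v)=|x|^2_{Q_2}+|Y(Ax+B_2v)|^2_{R_{21}}+|v|^2_{R_{22}}.$$

These are the leader's dynamics and stage cost under (3.6). For $X=P^2$, the left side of (3.8) is $|x|^2_{Q_2}+|v|^2_{R_{22}}+|Ax+B_2v|_H^2$. So the fixed point equation is (3.2), the gain is $K^2$, and the closed-loop matrix is $\bar A$. If $c(\xi,0)=0$, then $Q_2\xi=0$ and $YA\xi=0$, whence $WA\xi=A\xi$ by (3.7). Thus Assumption 2 implies (3.9).

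Lemma 1 now gives every assertion, provided that $x_k\to0$ whenever $J_2<\infty$. In that case $u^1_k$, $u^2_k$ and $Q_2^{1/2}x_k$ tend to zero. Hence $Q_2^{1/2}A^jx_k=Q_2^{1/2}x_{k+j}+o(1)\to0$ for $0\le j<n$, and $x_k\to0$ by Assumption 2.

(c) By (a), $P^1$ exists and is unique. Lemma 2 gives $F=-Y(A+B_2L)$. Therefore $u^2_k=Lx_k$ stabilizes (2.1) under (3.6), and (b) applies.

(d) By (a) and (b), $M^1A$ and $\bar A=A+B_1K^1+B_2K^2$ are stable, and $J_2^*=x_0^\top P^2x_0$. Equation (3.4) says that $T$ is the matrix of $(K^1,K^2)$. Since $K^1=-Y(A+B_2K^2)$, Lemma 2 gives the remaining assertions. ∎

In (c), $T$ is generated by the given gain $L$, which may differ from $K^2$. The next statement identifies what the fully coupled equations require in addition.

**Corollary 1:** Under Assumptions 1–3, equations (3.1)–(3.4) have a solution with $P^1,P^2>0$ and $\Upsilon$ invertible if and only if there is a pair $(F,L)$ such that:

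1. $L$ stabilizes the GBCS with response $F$;
2. the matrix $T$ of the pair makes $\Upsilon$ invertible;
3. for every $x_0$, the control $u^2_k=Lx_k$ minimizes $J_2$ under the reaction law of this $T$.

**Proof:** Given a solution, take $(F,L)=(K^1,K^2)$ and use (b) and (d). Conversely, (c) provides $P^1$ and $P^2$, and uniqueness of the minimizer in (b) forces $L=K^2$. Then $F=K^1$, and (3.12) becomes (3.4). ∎

**Remark 1:** Under Assumptions 1 and 3, the gain $L=0$ always stabilizes the GBCS. Indeed, the pair $(-SA,0)$ has $A_c=M^1A$, $T=0$, $\Upsilon=I$ and $Y=S$, so Lemma 2 applies. Solvability of the coupled equations therefore depends on condition 3, which is a time-consistency condition of the kind studied in [5], [6].

## 5 Numerical Examples

The following examples show that the corrections in Theorem 1 are needed. In all of them $R_{ij}=1$ for all $i,j$, and Assumptions 1 and 2 hold.

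**Example 1 (no positive definite $P^1$):** Take $A=\frac12$, $B_1=B_2=Q_2=1$ and $Q_1=0$. The gain $L=0$ stabilizes the GBCS with response $F=0$. However, (3.1) reads $P^1=P^1/(4+4P^1)$, and its roots are $0$ and $-\frac34$.

In the next two examples all weights are positive definite, so the GBCS can be stabilized by Remark 1. To treat the coupled equations, let $P^1>0$ solve (3.1), and put $G=B_1B_1^\top$ and $\Pi=P^1+T$. From $M^1=(I+GP^1)^{-1}$ and $M^1B_1=B_1(\Gamma^1)^{-1}$ we obtain in turn

$$\Upsilon=M^1(I+G\Pi),\qquad W=(I+G\Pi)^{-1},\qquad M^{1\top}(P^1+TW)=\Pi W,\qquad Y=B_1^\top\Pi W.$$

Adding (3.1) to (3.4) and using the third identity shows that (3.4) is equivalent to

$$\Pi=Q_1+A^\top\Pi\bar A.\tag{5.1}$$

For $P^2>0$, the definition of $K^2$ and (3.2) are together equivalent to

$$K^2=-B_2^\top H(A+B_2K^2),\qquad P^2=Q_2+A^\top H(A+B_2K^2).\tag{5.2}$$

**Example 2 (no solution of the coupled equations):** Take

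$$A=\begin{pmatrix}1&0\\2&0\end{pmatrix},\quad B_1=\begin{pmatrix}1\\0\end{pmatrix},\quad B_2=\begin{pmatrix}0\\1\end{pmatrix},\quad Q_1=I,\quad Q_2=\begin{pmatrix}600&24\\24&1\end{pmatrix}.$$

Suppose that (3.1)–(3.4) have a solution with $P^1,P^2>0$. The second column of $A$ vanishes, and hence so do those of $K^2$ and $\bar A$. By (5.1) and (5.2), the matrices $\Pi-Q_1$ and $P^2-Q_2$ vanish outside their $(1,1)$ entries.

Thus $\Pi=\operatorname{diag}(y-1,1)$ and $W=\operatorname{diag}(1/y,1)$ for some real $y\ne0$. It follows that

$$YB_2=0,\qquad B_2^\top H=(24/y,\;1),\qquad\Gamma^2=2,\qquad K^2=-(1+12/y,\;0).$$

The first column of $\bar A$ is then $(1/y,\;1-12/y)^\top$. The $(1,1)$ entry of (5.1) becomes

$$y-1=1+\frac{y-1}{y}+2\Big(1-\frac{12}{y}\Big),\qquad\text{that is,}\qquad y=5-\frac{25}{y}.$$

This equation has no real root, so no solution exists.

The example also locates a gap in [8]. Apply the same calculation to the finite-horizon recursion of [8] with zero terminal weights. It gives $P^1_k+T_k=\operatorname{diag}(y_k-1,1)$ for $k\le N$, where $y_N=2$ and $y_k=5-25/y_{k+1}$. These values cycle through $2,\ -\frac{15}2,\ \frac{25}3$. Every $\Upsilon_k$ is therefore invertible, but the recursion has no limit as $N\to\infty$. The convergence of $T_k(N)$ assumed after [8, (4.26)] fails.

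**Example 3 (three solutions of the coupled equations):** Take $A=5$, $B_1=B_2=Q_1=1$ and $Q_2=104$. We look for solutions with $\Pi=w>0$, so that $\Upsilon>0$. Equation (5.1) and the relation $(1+w)\bar A=5+K^2$ give

$$\bar A=\frac{w-1}{5w},\qquad K^2=\frac{w-w^{-1}}5-5.$$

Since $H=(w^2+P^2)/(1+w)^2$, the equations (5.2) are equivalent to

$$P^2=104-5K^2=129-w+w^{-1},\qquad(1+w)K^2+(w^2+P^2)\bar A=0.$$

After substitution and multiplication by $5w^2$, the last equation is

$$f(w):=2w^4-26w^3+104w^2-129w-1=0.$$

We have $f(2)=-19$, $f(3)=8$, $f(4)=-5$ and $f(7)=76$, so $f$ has three roots in $(2,7)$. Each gives a solution of (3.1)–(3.4) with $T=w-P^1$, and the three values of $P^2$ are positive and distinct. Uniqueness therefore fails when $T$ is allowed to vary.

By Theorem 1(d), the leader can obtain each of the three costs $P^2x_0^2$ by announcing the corresponding input sequence. For $x_0\ne0$, at least two of them are not minimal among announced sequences. Hence the leader's optimality under (3.6) cannot in general be strengthened to optimality under commitment.

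## 6 Conclusion

Under the hypotheses of [8], and with the follower restricted to inputs that drive the state to zero, one Riccati lemma and one completion of squares prove the sufficiency part of the stabilization criterion. They also give its formulas, with the leader optimal against the reaction law. The same two lemmas prove necessity and uniqueness for fixed $T$ under Assumption 3, which is exactly the condition for $P^1>0$. When $T$ is an unknown, the coupled AREs describe time-consistent equilibria, which may fail to exist or to be unique even though the GBCS can be stabilized.

## References

[1] B. D. O. Anderson and J. B. Moore, *Linear Optimal Control*, Prentice-Hall, 1971.

[2] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31 (1969), 443–448.

[3] G. A. Hewer, An iterative technique for the computation of the steady state gains for the discrete optimal regulator, *IEEE Trans. Automat. Control* 16 (1971), 382–384.

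[4] R.-R. Zhang and L. Guo, Controllability of stochastic game-based control systems, *SIAM J. Control Optim.* 57 (2019), 3799–3826.

[5] G. Oudiz and J. Sachs, International policy coordination in dynamic macroeconomic models, in *International Economic Policy Coordination*, Cambridge University Press, 1985.

[6] A. P. Blake and T. Kirsanova, Discretionary policy and multiple equilibria in LQ RE models, *Rev. Econ. Stud.* 79 (2012), 1309–1339.

[7] G. Salizzoni, S. Hall, B. Nortmann and M. Kamgarpour, Stability and equilibrium selection in receding horizon linear-quadratic games, arXiv:2612.03437, 2026.

[8] Y. Sun, J. Xu and H. Zhang, Stabilization of Stackelberg game-based control systems, arXiv:2105.00189, 2021.

[9] Y. Sun, J. Xu, H. Zhang and R. Zhang, Stackelberg method to stabilize game-based control system, *ESAIM Control Optim. Calc. Var.* 29 (2023), article 83.
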